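# Secure Degrees of Freedom for the MIMO Wire-tap Channel with a Constant-Envelope Cooperative Jammer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiple antenna Gaussian wire-tap channel with generic complex gains, helped by a cooperative jammer that must radiate total power exactly $P$ in every channel use. The jamming vector then lies on a sphere, and counting dimensions suggests that $N_c$ such antennas are worth $N_c-\frac12$ ordinary ones. We prove that this count gives the secure degrees of freedom (s.d.o.f.) if and only if the antenna numbers lie outside an explicit critical range. Inside that range, curvature causes a further loss, which is positive and at most $\frac14$. We find the s.d.o.f. exactly whenever at least one of the four terminals has a single antenna. When all four do, it is $\frac13$, whereas a jammer confined to a straight line attains $\frac12$. For this single antenna channel we also treat jammers confined to any compact regular analytic arc that is not straight. The s.d.o.f. is then $\frac{\kappa-1}{2\kappa-1}$, where $\kappa$ is the highest order of contact of the arc with a tangent line. The converses allow arbitrary coding across time.

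## I. Introduction

The wire-tap channel was introduced in [1] and solved for general discrete memoryless channels in [2]. A helper can raise its secrecy rate by cooperative jamming [3]. Reference [4] showed that jamming can make the Gaussian secrecy rate grow with the logarithm of the power, and reference [5] identified the single antenna s.d.o.f. as $\frac12$. Nafea and Yener [6] determined the s.d.o.f. of the generic complex channel for all numbers of antennas; see also [7]. Further work has treated an unknown eavesdropper channel [8], [9] and unequal link strengths [10].

In [6], a half-integer s.d.o.f. is reached by adding one *real* information stream and one *real* jamming stream. With single antennas, the jammer thus needs only a line in the complex plane; see also [4]. An amplifier driven at saturation also offers one real dimension, its phase. We ask whether a circle jams as well as a line, and more generally what becomes of the result of [6] when the jammer's instantaneous power is held constant.

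Constant-envelope signaling has been studied without secrecy constraints [11], [12]. Reference [13] considers artificial noise with constant-modulus beamforming *weights*, which still leaves the noise a linear space to occupy. We know of no earlier s.d.o.f. result for a jammer with a curved alphabet.

In this paper, we show that the circle provides exactly $\frac13$ s.d.o.f., and we identify all antenna configurations in which curvature causes a loss. An obvious scheme uses an arc so short that it is straight to within the noise, and achieves $\frac14$. The optimal scheme uses a longer arc. The transmitter adds weak artificial noise [14] that hides the bend from the eavesdropper and is aligned with the jamming at the receiver. Aligning noise at the receiver is an idea of [8], [9].

The converse starts from the secrecy and reliability bounds of [5], [6], which give only $\frac12$. As in the aligned images method [15], we then bound a difference of output entropies, although here every channel is known perfectly. We use the Fourier approach to distance problems [16] with a choice of scale in the spirit of the high–low method [17], [18]. Related estimates for bilinear circular averages appear in [19]. The main difficulty is to obtain a bound uniform in the block length, for which we prove an approximate form of Frank's separation theorem for submodular functions [20].

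Section II gives the model and Section III the results. Sections IV and V treat the sphere, and Section VI treats general curves. Sections VII and VIII discuss the results and conclude.

## II. Channel Model and Definitions

Logarithms are to base 2, $\mathrm j=\sqrt{-1}$, $L=\sqrt P$, and $\ell=\log L$. Constants in $O(\cdot)$ may depend on the channel, but not on $P$, the block length $n$, or the code.

The received signals at time $i$ are
$$Y_r(i)=H_tX_t(i)+H_cX_c(i)+Z_r(i),\qquad Y_e(i)=G_tX_t(i)+G_cX_c(i)+Z_e(i).$$
The transmitter, jammer, receiver and eavesdropper have $N_t,N_c,N_r,N_e\ge1$ antennas. The complex matrices are fixed and known to all, and the noises are i.i.d. standard complex Gaussian. All results hold for Lebesgue almost all channel matrices.

The transmitter uses a stochastic encoder of average power at most $P$. The jammer has *constant envelope*:
$$\|X_c(i)\|^2=P\quad\text{for every } i. \tag{1}$$
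The sequence $X_c^n$ is independent of the uniform message $W$ and of $X_t^n$ jointly, and is otherwise arbitrary. A rate $R_s$ is achievable if the error probability and $\frac1nI(W;Y_e^n)$ can both be made arbitrarily small. With $C_s(P)$ the secrecy capacity, $D_s=\limsup_{P\to\infty}C_s(P)/\log P$. Our lower bounds also hold for the lower limit.

**Quantized entropy.** Let $\lfloor S\rfloor$ be the floor of each real coordinate of $S$. We write $\mathsf H$ and $\mathsf I$ for entropy and mutual information after every continuous argument $S$ is replaced by $\lfloor S\rfloor$. Two standard facts are used throughout.

* If each $S'_i$ is within $O(1)$ of a fixed linear function of $S_i$, then $\mathsf H(S'|S)=O(n)$.
* For independent standard Gaussian noise $Z$, $I(W;S+Z)=\mathsf I(W;S)+O(n)$.

For the second, both $I(S;S+Z\mid\lfloor S\rfloor)$ and $H(\lfloor S\rfloor\mid S+Z)$ are $O(n)$ by maximum entropy bounds. Hence $I(S;S+Z)=\mathsf H(S)+O(n)$, and we subtract the same identity conditioned on $W$.

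**Effective dimensions.** Put
$$f=[N_t-N_e]^+,\quad m=N_r-f,\quad k=N_c-[N_e-N_t]^+,\quad p=\min\{N_t,N_e,m\}.$$
Thus $f$ streams are invisible to the eavesdropper, and $m$ receive dimensions remain.

Suppose $m,k\ge1$. The space $\mathcal K=\{v:G_cv\in\operatorname{range}G_t\}$ has dimension $k$. Choose an $m\times N_r$ matrix $B$ with kernel $H_t\ker G_t$. Then $BH_t$ has rank $p$ and kernel $\ker G_t\oplus\ker H_t$, so $BH_t=B'G_t$ for some $B'$. Define
$$A_r=BH_c|_{\mathcal K},\qquad A_e=B'G_c|_{\mathcal K}.$$
Since $\mathcal K$ does not depend on the component of $G_c$ in the range of $G_t$, the map $A_e$ has rank $\min\{k,p\}$.

None of $\mathcal K,B,A_e$ involves $H_c$, so $H_c|_{\mathcal K}$ and $A_r$ are generic given them. In particular, on $\mathcal E=(\ker A_e)^\perp\subseteq\mathcal K$, the map $A_e^\dagger A_r$ is a generic complex square matrix and has no real eigenvalue. Therefore
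$$\alpha A_e+\beta A_r\ \text{ is injective on }\mathcal E\text{ for all real }(\alpha,\beta)\ne(0,0). \tag{2}$$

## III. Main Result

Under an average power constraint at the jammer, the s.d.o.f. is $F(N_c)$ [6, Theorem 2], where
$$F(x)=\min\Big\{N_t,\ N_r,\ [N_t+x-N_e]^+,\ \tfrac12\max\{N_r+f,\ N_t+x-N_e\}\Big\}.$$
Let $\bar D=F(N_c-\frac12)$. Call the antenna configuration *critical* if
$$m/2<k\le p.$$
In that case $\bar D=F(N_c)=f+\frac m2$.

**Theorem 1.** *With a constant-envelope jammer, for almost all channel matrices:*

1. *If the configuration is not critical, then $D_s=\bar D$.*
2. *If it is critical, then $\bar D-\frac14\le D_s<\bar D$.*
3. *If it is critical and $m=1$, equivalently if $m=k=1$, then $D_s=f+\frac13$.*

*Proof:* See Sections IV and V. ∎

Next, let $\Gamma\subset\mathbb C$ be the image of a compact interval under a map that is real analytic near that interval and has nonvanishing derivative. Assume that $\Gamma$ is not contained in a line. Let $\kappa-2$ be the largest order of vanishing of its curvature, so that $\kappa=2$ for a circle.

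**Theorem 2.** *Let $N_c=1$, $N_t\ge N_e$ and $N_r=N_t-N_e+1$. If (1) is replaced by $X_c(i)\in\sqrt P\,\Gamma$, then for almost all channel matrices*
$$D_s=N_t-N_e+\frac{\kappa-1}{2\kappa-1}.$$

*Proof:* See Section VI. ∎

**Remark 1.** If any terminal has one antenna, a critical configuration must have $m=k=1$. Theorem 1 is then exact for all values of the other three antenna numbers. Two examples follow.

| $(N_t,N_r,N_e)$ | Jammer | $N_c=1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $(1,1,1)$ | average power [6] | 1/2 | 1 | 1 | 1 |
| | constant envelope | 1/3 | 3/4 | 1 | 1 |
| $(2,2,1)$ | average power [6] | 3/2 | 3/2 | 2 | 2 |
| | constant envelope | 4/3 | 3/2 | 7/4 | 2 |

**Remark 2.** If $k\le0$, then $F(N_c)=0$. If $m\le0$, transmission in $\ker G_t$ with a constant jamming signal achieves $N_r$. Theorem 1 holds in both cases, so we assume $m,k\ge1$ from now on. Note that $N_t+N_c-N_e=f+k$.

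## IV. Converse for Theorem 1

We write $a\lesssim b$ for $a\le b+O(n)$.

### A. All configurations

Decompose $X_c^n=V+V_0$, with $V_i\in\mathcal K$ and $V_{0,i}\perp\mathcal K$. Define
$$X=BH_tX_t^n,\quad S_r=X+A_rV,\quad S_e=X+A_eV,\quad \Omega=(\lfloor X/L\rfloor,\lfloor V_0\rfloor).$$
The power constraint gives $\mathsf H(X/L)=O(n)$. Both $V_0$ and $S_e$ are linear functions of the eavesdropper's noiseless signal, so secrecy gives $\mathsf I(W;S_e,\Omega)=O(n)$. The receiver's noiseless signal $\bar Y_r$ is a linear function of $S_r$, $V_0$, and $f$ further complex coordinates of power $O(P)$.

*From here on, all information quantities are conditioned on $\Omega$.* With $\Lambda=nR_s-2fn\ell$, these observations and Fano's inequality yield
$$\Lambda\lesssim\mathsf I(W;S_r),\qquad \mathsf I(W;S_e)\lesssim0. \tag{3}$$

Given $\Omega$, the pair $(W,X)$ is independent of $V$. After subtracting a known sequence, we may assume $\|X_i\|=O(L)$. By (1), there are numbers $r_i\in[0,L]$, determined by $\Omega$, with
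$$\|V_i\|\le L,\qquad \big|\|V_i\|^2-r_i^2\big|=O(L). \tag{4}$$

Since $S_r$ is a linear function of $(S_e,V)$, (3) gives
$$\Lambda\lesssim\mathsf H(V|S_e)=\mathsf H(V)-\mathsf I(V;S_e). \tag{5}$$
Expanding $\mathsf I(W;S_r)$ and using independence gives
$$\Lambda\lesssim\mathsf H(S_r)-\mathsf H(A_rV)-\mathsf I(X;S_r|W). \tag{6}$$
Likewise,
$$nR_s\lesssim\mathsf H(\bar Y_r)-\mathsf H(\bar Y_r|W,X_t^n)\lesssim2N_rn\ell-\mathsf H(H_cV). \tag{7}$$

A shell of the form (4) in $\mathbb C^j$, $j\ge1$, meets $O(L^{2j-1})$ unit cubes, by a volume count. Given $\lfloor H_cV_i\rfloor$, the component of $V_i$ orthogonal to $\ker H_c|_{\mathcal K}$ is known to within $O(1)$. The remaining component again lies in such a shell. Hence
$$\mathsf H(V)\lesssim(2k-1)n\ell,\qquad \mathsf H(V|H_cV)\lesssim[2k-2N_r-1]^+n\ell.$$
The first bound and (5) give $D_s\le f+k-\frac12$. The second, with the sum of (5) and (7), gives $2D_s\le f+\max\{N_r,k-\frac12\}$. Since also $D_s\le\min\{N_t,N_r\}$, we have $D_s\le\bar D$.

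### B. Critical configurations with $m=1$

Fix $C\ge1$. An *$r$-arc* is a twice continuously differentiable plane curve with length in $[r/C,Cr]$ and absolute curvature in $[1/(Cr),C/r]$.

**Lemma 1.** *Let $1\le\tau_i\le r_i\le L^C$, and let $\Gamma_i$ be an $r_i$-arc. Let $X,S\in\mathbb C^n$ have any joint law such that*
$$|X_i|,|S_i|\le CL,\qquad \operatorname{dist}(S_i-X_i,\Gamma_i)\le C\tau_i\qquad\text{for all }i.$$
*Then, for complex $\alpha,\beta$ of modulus at most $C$,*
$$\mathsf H(\alpha X+\beta S)\le\mathsf I(X;S)+\sum_{i=1}^n\log(r_i\tau_i)+\varepsilon(L)\,n\ell,$$
*where the function $\varepsilon$ depends only on $C$ and tends to zero as $L\to\infty$.*

*Proof:* See Appendix A. ∎

Let $m=k=1$, so that $A_r$ and $A_e$ are nonzero scalars. Replacing $r_i$ by $\max\{r_i,\sqrt L\}$ preserves (4). Then $V_i$ is within $O(\tau_i)$ of the circle of radius $r_i$, where $\tau_i=L/r_i\in[1,r_i]$.

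Apply Lemma 1 for each value of $\Omega$, with $S=S_e$ and $\alpha X+\beta S=S_r$. Since $\mathsf I(X;S_e)=\mathsf H(S_e)-\mathsf H(V)+O(n)$,
$$\mathsf H(S_r)-\mathsf H(S_e)\le n\ell-\mathsf H(V)+o(n\ell). \tag{8}$$
Apply it again for each value of $(W,\Omega)$, with the two outputs exchanged:
$$\mathsf H(S_e|W)-\mathsf H(S_r|W)\le n\ell-\mathsf H(V)+o(n\ell). \tag{9}$$
Adding these and using (3) gives $\Lambda\le2n\ell-2\mathsf H(V)+o(n\ell)$. By (5), $\Lambda\lesssim\mathsf H(V)$. Thus $3\Lambda\le2n\ell+o(n\ell)$, that is, $D_s\le f+\frac13$.

### C. All critical configurations

**Lemma 2.** *Let $X,V$ be independent sequences in $\mathbb R^M$, with $\|X_i\|=O(L)$ and $V$ satisfying (4) for a fixed inner product norm. For every integer $d>M$,*
$$\mathsf H(X/\sqrt L)\le d\,2^d\,\mathsf I(X;X+V)+\frac{M^2}{d}n\ell+O_d(n\log\ell).$$

*Proof:* See Appendix B. ∎

Since $d$ is arbitrary, $\mathsf I(X;X+V)=o(n\ell)$ forces $\mathsf H(X/\sqrt L)=o(n\ell)$. The bound is linear, so it can be averaged over a conditioning variable.

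In a critical configuration, $A_r$ and $A_e$ are injective. Each of $A_rV$ and $A_eV$ therefore satisfies (4) for a suitable inner product norm on $\mathbb C^m$.

Suppose $D_s=f+\frac m2$. Then $\Lambda=mn\ell+o(n\ell)$ along a sequence of powers and codes. Adding (5) and (6), and using $\mathsf H(S_r)\lesssim2mn\ell$, we find
$$\mathsf H(S_r)=2mn\ell+o(n\ell),\qquad \mathsf I(V;S_e)+\mathsf I(X;S_r|W)=o(n\ell). \tag{10}$$
Lemma 2, applied given $W$, yields $\mathsf H(X/L^{1/2}|W)=o(n\ell)$. By (3),
$$\mathsf I(X/L^{1/2};S_e/L^{1/2})\lesssim\mathsf I(W;S_e)+\mathsf H(X/L^{1/2}|W)=o(n\ell).$$
Lemma 2 for these scaled signals, with $L^{1/2}$ in place of $L$, yields $\mathsf H(X/L^{3/4})=o(n\ell)$. Consequently
$$\mathsf H(V/L^{3/4})\lesssim\mathsf I(V;S_e)+\mathsf H(X/L^{3/4})=o(n\ell).$$
So $\mathsf H(S_r/L^{3/4})=o(n\ell)$, and $\mathsf H(S_r)\le\frac34\cdot2mn\ell+o(n\ell)$. This contradicts (10), and hence $D_s<\bar D$.

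## V. Achievability for Theorem 1

The jammer sends i.i.d. blocks of $b\in\{1,2\}$ symbols. The rate $\frac1b[I(U;Y_r)-I(U;Y_e)]$ is then achievable for every Markov chain $U-X_t-(Y_r,Y_e)$ on a block that meets the power constraint [2]. In this section, matrices act on each symbol of a block separately, and *subspaces and dimensions are real*.

Cases 1–3 share the following form. Let $\Sigma$ be the unit sphere of $\mathcal K$. Choose a submanifold $\mathcal M\subseteq\Sigma^b$ through a point $v^*$, with tangent space $\mathcal T$ there. Choose transmit subspaces $\mathcal S_0\subseteq\mathcal S$, and send
$$X_t=L(U+M),\qquad X_c=LV.$$
Here $U$, $M$ and $V$ are independent and uniform on small cubes in $\mathcal S$, in $\mathcal S_0$, and in a chart of $\mathcal M$ at $v^*$.

A smooth function $\Psi$ of these variables whose differential has rank $d$ at the center has $d$ coordinates with bounded joint density. Hence $\mathsf H(L\Psi)\ge d\ell-O(1)$. Conversely, $\mathsf H(L\Psi)\le d\ell+O(1)$ if $\Psi$ ranges in a smooth image of a $d$-dimensional cube. In particular, if $G_c(\mathcal M-v^*)\subseteq G_t\mathcal S$, then
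$$I(U;Y_e)\le\big[\dim G_t\mathcal S-\dim(G_t\mathcal S_0+G_c\mathcal T)\big]\ell+O(1). \tag{11}$$

**Lemma 3.** *Let $E$ be a real vector space and $\mathcal N\subseteq E\times E$ a subspace in which every nonzero $(x,y)$ has $x,y$ linearly independent. If $\dim\mathcal N\le2(\dim E-w)$, then almost every $w$-dimensional subspace $J\subseteq E$ satisfies $\mathcal N\cap(J\times J)=\{0\}$.*

*Proof:* We may assume $w\ge2$ and $\mathcal N\neq\{0\}$. Containing two given independent vectors is a condition of codimension $2(\dim E-w)$ on $J$. The lines of $\mathcal N$ form a family of strictly smaller dimension. ∎

For Cases 1 and 2, suppose that $J\subseteq\mathcal K^b$ satisfies the following conditions:

* $\mathcal M-v^*\subseteq J+\ker A_e$ and $\mathcal T\subseteq J$;
* $A_e$ and $A_r$ are injective on $J$;
* $A_eJ\cap A_r\mathcal T=\{0\}$.

Take $\mathcal S=(BH_t)^{-1}(A_eJ)$ and $\mathcal S_0=\ker H_t$. Within the range of $G_t$, the two spaces in (11) are the preimages under $B'$ of $A_eJ$ and $A_e\mathcal T$. So (11) applies, and the leakage is at most $(\dim J-\dim\mathcal T)\ell+O(1)$.

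At the receiver, $H_t\mathcal S$ contains $\ker B$, so $\dim(H_t\mathcal S+H_c\mathcal T)=2bf+\dim J+\dim\mathcal T$. Given $U$, the noiseless signal depends only on $V$. Thus $I(U;Y_r)\ge(2bf+\dim J)\ell-O(1)$, and
$$D_s\ge f+\frac{\dim\mathcal T}{2b}. \tag{12}$$

### A. Case 1: $k\le p$

Here $\mathcal E=\mathcal K$. Take $b=2$ and $v^*=(v_0,v_0)$ with $v_0\in\Sigma$. Let $E_0$ be the tangent space of $\Sigma^2$ at $v^*$, and put
$$d=\min\{4k-2,\,2m-1\},\qquad \mathcal N=\{(x,y)\in\mathcal K^2\times E_0:A_ex=A_ry\}.$$
If $2k\le m$, then $\mathcal N=\{0\}$. Otherwise, the solutions of $A_ex=A_ry$ in $\mathcal K\times\mathcal K$ have dimension $4k-2m$. Choose $v_0$ to be the $y$ of such a solution. Tangency then removes one dimension per symbol. In both situations, $\dim\mathcal N=2(4k-d-2)$.

By (2), Lemma 3 applies with $w=d+2$. Choose the resulting $J$ transversal to $E_0$, and let $\mathcal M=(v^*+J)\cap\Sigma^2$ near $v^*$. Then $\mathcal T=J\cap E_0$ has dimension $d$, and (12) gives
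$$D_s\ge f+\min\{k-\tfrac12,\ \tfrac m2-\tfrac14\}.$$
This is $\bar D$ if $k\le m/2$, and $\bar D-\frac14$ if the configuration is critical.

### B. Case 2: $p<k\le N_r$

Now the jammer can put its surplus power in a unit vector $v^*\in\ker A_e$. Take $b=1$. The space $\{(x,y)\in\mathcal E\times\mathcal E:A_ex=A_ry\}$ has dimension $2[2p-m]^+$. By (2) and Lemma 3, there is $J\subseteq\mathcal E$ of dimension $\min\{2p,m\}$ with $A_eJ\cap A_rJ=\{0\}$. Let
$$\mathcal M=\big\{y+\sqrt{1-\|y\|^2}\,v^*:\ y\in J,\ \|y\|<1\big\}.$$
Then $\mathcal T=J$, and (12) gives $D_s\ge f+\min\{p,\frac m2\}=\bar D$.

### C. Case 3: $k>N_r$

Here $\bar D=\min\{N_t,N_r,\frac12(f+k-\frac12)\}$. We may discard receive antennas until $N_r\le N_t$, so that $p=m$. The noise will be aligned at the receiver and will fill the range of $G_t$ at the eavesdropper.

Choose $v_0\in\Sigma$ so that, on the tangent space of $\Sigma$ at $v_0$:

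* (i) $H_c$ is onto;
* (ii) $A_e-\lambda A_r$ is onto for every real $\lambda$;
* (iii) the joint map $(A_e,H_c)$ has rank $\min\{2k-1,\,2m+2N_r\}$.

Almost every $v_0$ works. Indeed, all these maps have full rank on $\mathcal K$, by (2) and genericity. A surjection stays onto on the tangent space unless $v_0$ is orthogonal to its kernel. For (ii), the exceptional vectors over all $\lambda$ form a set of dimension at most $2m+1<2k$.

Take $b=2$, and define $v^*$ and $E_0$ as in Case 1. Let $E$ be the $4N_r$-dimensional space of real functionals on the receiver's block. Put $w=\min\{4N_r,\,2f+2k-1\}$ and
$$\mathcal N=\{(\psi B,\phi')\in E\times E:\ \psi A_e=\phi'H_c\text{ on }E_0\}.$$
By (iii), $\dim\mathcal N=2[2m+2N_r-2k+1]^+=2(4N_r-w)$. By (i) and (ii), the two entries of a nonzero element are independent. Let $J\subseteq E$ be given by Lemma 3.

Let $\mathcal S$ be the whole transmit space, and set
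$$\mathcal S_0=\{x:\phi H_tx=0\ \ \forall\phi\in J\},\qquad \mathcal M=\{v\in\Sigma^2:\phi H_c(v-v^*)=0\ \ \forall\phi\in J\}.$$
By (i), $\mathcal M$ is a manifold near $v^*$. The functionals in $J$ see no random interference and $H_t$ is onto, so $I(U;Y_r)\ge w\ell-O(1)$.

Suppose a functional $\eta$ on the range of $G_t$ vanishes on $G_t\mathcal S_0+G_c\mathcal T$. Then there are $\phi,\phi'\in J$ such that $\eta G_t=\phi H_t$, and $\eta G_c=\phi'H_c$ on $E_0$. The first equation forces $\phi=\psi B$ and $\eta=\psi B'$ for some $\psi$. Hence $(\phi,\phi')\in\mathcal N$, so $\phi=0$ and $\eta=0$. The leakage (11) is therefore $O(1)$, and $D_s\ge w/4=\bar D$.

### D. Case 4: $m=k=1$

Take $b=1$ and $T=L^{1/3}$. Up to a known constant, an arc of the jammer's circle can be written as $(\Theta+\mathrm jQ(\Theta))v_0$, where $v_0\in\Sigma$ and $Q(\theta)=L-\sqrt{L^2-\theta^2}$. Let $\Theta$ be uniform on $[0,T^2]$. On this interval,
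$$|Q'|=O(1/T),\qquad |Q|=O(T). \tag{13}$$

Since $v_0\in\mathcal K$ and $N_r=f+1\le N_t$, there are $x_e,x_r$ with $G_tx_e=G_cv_0$ and $H_tx_r=H_cv_0$. Their images under $BH_t$ are $A_ev_0$ and $A_rv_0$. By (2),
$$\mathbb C^{N_t}=\mathbb Rx_e\oplus\mathbb Rx_r\oplus\ker G_t\oplus\ker H_t.$$
Send $X_t=U_1x_e+M_1x_r+U_0+M_0$, with independent uniform terms. Here $U_1\in[0,T^2]$ and $M_1\in[0,T]$. The terms $U_0\in\ker G_t$ and $M_0\in\ker H_t$ range over cubes whose side is a small multiple of $L$. The information is $U=(U_1,U_0)$.

The receiver sees $X_t+(\Theta+\mathrm jQ)x_r$ modulo $\ker H_t$. The eavesdropper sees $X_t+(\Theta+\mathrm jQ)x_e$ modulo $\ker G_t$. In the coordinates above, with constant coefficients $\alpha_j,\beta_j$, their noiseless signals are
$$\begin{aligned}\text{receiver:}&\quad(U_1+\alpha_1Q,\ \ M_1+\Theta+\alpha_2Q,\ \ U_0+\alpha_3Q),\\ \text{eavesdropper:}&\quad(U_1+\Theta+\beta_1Q,\ \ M_1+\beta_2Q,\ \ M_0+\beta_3Q).\end{aligned}$$

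The receiver's second coordinate gives $\Theta$ to within $O(T)$. By (13), this gives $Q(\Theta)$, and hence $U$, to within $O(1)$. Thus $I(U;Y_r)\ge2\log T+2f\ell-O(1)$.

The eavesdropper's signal has quantized entropy at most $3\log T+\mathsf H(M_0)+O(1)$, by the size of its range. Given $U$, it determines $\Theta$, then $M_1$ and $M_0$, to within $O(1)$. Its conditional entropy thus attains the same value up to $O(1)$, and $I(U;Y_e)=O(1)$. Therefore
$$R_s\ge2f\ell+2\log T-O(1), \tag{14}$$
which is $(f+\frac13)\log P-O(1)$. This completes the proof of Theorem 1.

## VI. Extending to General Curves: Theorem 2

Here $m=k=1$ and $V_0=0$. The derivation of (3) and (5) used only that the jamming signal is $O(L)$.

### A. Converse

The curvature of $\Gamma$ has finitely many zeros. Near a zero of order $h\le\kappa-2$, at arc length distance comparable to $\lambda$, the curvature of $L\Gamma$ is comparable to $L^{-1}(\lambda/L)^h$.

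Cut $L\Gamma$ dyadically around each zero, stopping at unit length. This gives $O(\ell)$ pieces. Each has length $O(\lambda)$ for some $\lambda\in[1,L]$, and lies within $O(1)$ of an $r$-arc with
$$L\le r\le L(L/\lambda)^{\kappa-2}.$$
To obtain that arc, prolong the piece along an osculating circle. For a unit piece at a zero, use any circle of radius $L$ that meets it.

Add to $\Omega$ the index of the piece containing each $V_i$. This preserves conditional independence, and changes (3) and (5) by $O(n\log\ell)$. For each value of $\Omega$ we have $\mathsf H(V)\lesssim\sum_i\log\lambda_i$, so
$$\sum_i\log r_i\lesssim(\kappa-1)n\ell-(\kappa-2)\mathsf H(V).$$
Lemma 1 with $\tau_i=1$ now gives (8) and (9) with right side $(\kappa-1)(n\ell-\mathsf H(V))+o(n\ell)$. Adding them and using (3) and (5) yields $(2\kappa-1)\Lambda\le(2\kappa-2)n\ell+o(n\ell)$, as required.

### B. Achievability

At a point where the curvature vanishes to order $\kappa-2$, write one side of $L\Gamma$ as the graph of $Q$ over its tangent line. Then $|Q'(\theta)|=O((\theta/L)^{\kappa-1})$. So (13) holds on $[0,T^2]$ for $T=L^{(\kappa-1)/(2\kappa-1)}$. The scheme of Case 4 applies unchanged, and (14) proves Theorem 2.

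## VII. Discussion

The value $\frac13$ comes from a balance. An arc of length $a$ on a circle of radius $L$ departs from its tangent by about $a^2/L$, and the transmitter masks this departure with noise of that size. The receiver then knows the position along the arc only to within $a^2/L$, and hence knows the bend to within $a^3/L^2$. This error reaches the noise level at $a=L^{2/3}$, a phase swing of order $P^{-1/6}$. The converse shows that no lattice or other code improves the resulting exponent.

The formula of [6] has a flat range in which extra jamming antennas add no s.d.o.f. With constant envelope, that range can contain a step. For $N_t=N_r>N_e$, the value $N_c=N_e$ is critical and $N_c=N_e+1$ is not. The extra antenna absorbs the surplus power and restores the full value $F(N_c)$.

Theorem 2 also covers amplitude-to-phase distortion. If the real jamming stream of the single antenna channel is mapped to $\sqrt P\,s\,e^{\mathrm j\alpha s^2}$, $|s|\le1$, then $\kappa=3$. The s.d.o.f. is $\frac25$ for every fixed real $\alpha\neq0$, even though all terminals know the distortion.

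## VIII. Conclusion

For generic gains, a constant envelope costs the jammer exactly half an antenna outside the critical range, and strictly more inside it. We have determined the s.d.o.f. in every configuration except the critical ones with $m\ge2$. There we have only $\bar D-\frac14\le D_s<\bar D$, and the exact value remains open. Our upper bounds also hold when each jamming antenna separately has constant envelope, but for $N_c\ge2$ our schemes do not address that stricter constraint.

## Appendix A: Proof of Lemma 1

Fix an integer $q\ge2$ and let $L$ be large in terms of $q$. Constants, including $C'$, depend only on $C$. We write $\mathrm{err}$ for any quantity of size $O(n\ell/q)+O_q(n\log\ell)$. It suffices to prove the lemma with error $\mathrm{err}$, since $q$ is arbitrary.

Put $u=\lceil C\ell/q\rceil$. Let $\mathcal R_i$ consist of the integers $\lceil\log\tau_i\rceil+ju$, $j\ge0$, that do not exceed $\lceil\log r_i\rceil$. Then $\mathcal R=\prod_i\mathcal R_i$ has at most $(q+1)^n$ elements. Let $\rho^0$ be its least element, put $|\rho|=\sum_i\rho_i$, and let $\wedge,\vee$ denote coordinatewise minimum and maximum.

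A *$\rho$-cell* is a product of dyadic squares with sides $2^{\rho_i}$. For a realization of $(X,S)$, let $2^{-a(\rho)}$, $2^{-b(\rho)}$ and $2^{-h(\rho)}$ be the probabilities of the $\rho$-cell of $X$, of the $\rho$-cell of $S$, and of this pair of cells. Define
$$\iota=a+b-h,\qquad \Phi=\min_\rho\{a(\rho)+b(\rho)+3|\rho|\},\qquad \Xi=\sum_i\log r_i.$$

**Step 1: Regularity.** For fixed $\rho,\rho'$,
$$\mathrm E\,2^{a(\rho\vee\rho')+a(\rho\wedge\rho')-a(\rho)-a(\rho')}\le\sum_{Q_0}\sum_{Q,Q'\subseteq Q_0}\frac{P_X(Q)P_X(Q')}{P_X(Q_0)}=1,$$
where $Q_0,Q,Q'$ run over cells of positive probability of types $\rho\vee\rho'$, $\rho$ and $\rho'$. Counting subcells gives $\mathrm E\,2^{a(\rho\wedge\rho')-a(\rho)}\le4^{\|\rho-\rho'\|_1}$ and $\mathrm E\,2^{a(\rho^0)}\le(C'L)^{2n}$. Also, $a$ is nonincreasing.

Let $\delta=4n\log(q+1)$. By Markov's inequality and a union bound, with probability $1-O(q^{-2})$ we have $a=O(n\ell)$ and, for all $\rho,\rho'$,
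$$a(\rho\vee\rho')+a(\rho\wedge\rho')\le a(\rho)+a(\rho')+\delta, \tag{15}$$
$$a(\rho')\le a(\rho)+2\|\rho-\rho'\|_1+\delta. \tag{16}$$
The same holds for $b$. Call such realizations *regular*.

**Step 2: Separation.** Consider the functions
$$g(\rho)=\sum_{i,j}g_{ij}\mathbf 1\{\rho_i>j\},\qquad |g_{ij}|\le2u,$$
where $j$ runs over the nonmaximal elements of $\mathcal R_i$. There are at most $nq$ coefficients. Put $\bar b(\rho)=b(\rho)+3|\rho|$. We claim that every regular realization admits such a $g$, with integer coefficients, for which
$$\min(a-g)+\min(\bar b+g)\ge\Phi-\mathrm{err}. \tag{17}$$

By the minimax theorem, the maximum of the left side over real coefficients equals the minimum, over laws of a random pair $(\rho,\rho')$, of
$$\mathrm E\,a(\rho)+\mathrm E\,\bar b(\rho')+2u\sum_{i,j}\big|\Pr(\rho_i>j)-\Pr(\rho'_i>j)\big|. \tag{18}$$
Draw $K=q^2$ independent pairs from a minimizing law. Passing to their empirical law increases (18), in expectation, by at most $2u\,nq/\sqrt K=2nu$. Fix a sample for which this bound holds.

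Sort the $K$ first entries in all coordinates simultaneously, using $\binom K2$ exchanges $(x,y)\mapsto(x\wedge y,x\vee y)$. Do the same for the second entries. This leaves the last term of (18) unchanged and, by (15), increases the rest by at most $K\delta$.

For the sorted lists $\rho^{(t)},\rho'^{(t)}$, every indicator is monotone in $t$. The last term of (18) therefore equals $\frac2K\sum_t\|\rho^{(t)}-\rho'^{(t)}\|_1$. By (16), expression (18) is now at least
$$\frac1K\sum_t\big[a(\rho'^{(t)})+\bar b(\rho'^{(t)})\big]-\delta\ge\Phi-\delta.$$
Rounding the coefficients costs at most $nq$. This proves (17).

Call $(g,a_0,b_0)$ a *certificate*, where $a_0=\lfloor\min(a-g)\rfloor$ and $b_0=\lfloor\min(\bar b+g)\rfloor$. Both integers are $O(n\ell)$ in size, so only $2^{O_q(n\log\ell)}$ certificates occur.

**Step 3: A Fourier estimate.** Fix a certificate and $\sigma\in\mathcal R$. Let $\mathcal A$ be the set of values of $X$ with $a(\rho)\ge a_0+g(\rho)$ for all $\rho\ge\sigma$. Let $\mathcal B$ be the set of values of $S$ with $\bar b(\rho)\ge b_0-g(\rho)$ for all $\rho\ge\sigma$. Both are unions of $\sigma$-cells. Let $\mu,\nu$ be the laws of $X,S$ restricted to these sets, without normalization.

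Put $s_i=2^{\sigma_i}\in[\tau_i,2r_i]$. Choose a nonnegative Schwartz function $\psi$ that is at least $2C$ on the disc of radius $C+4$ and has Fourier transform supported in the unit disc. With $\omega_i$ the arc length measure on $\Gamma_i$, define
$$K_i(z)=s_i^{-1}\int\psi\big((z-v)/s_i\big)\,d\omega_i(v).$$
Suppose $(x,y)$ lies in a pair of $\sigma$-cells of positive joint probability. Then a subarc of $\Gamma_i$ of length $s_i/(2C)$ lies within $(C+4)s_i$ of $y_i-x_i$. Hence $K_i(y_i-x_i)\ge1$ for every $i$.

Van der Corput's lemma gives $|\hat\omega_i(\xi)|\le C'\min\{r_i,(r_i/|\xi|)^{1/2}\}$. Indeed, the part of $\Gamma_i$ whose normal line is within angle $\epsilon$ of $\xi$ has length $O(r_i\epsilon)$. The rest contributes $O(1/(\epsilon|\xi|))$, and we optimize over $\epsilon$. Consequently
$$|\hat K_i(\xi)|\le C's_i\sum_{j\in\mathcal R_i,\ j\ge\sigma_i}(r_i2^{j+u})^{1/2}\,\mathbf 1\{|\xi|\le2^{-j}\}. \tag{19}$$
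To see this, take the largest $j\in\mathcal R_i$ with $|\xi|\le2^{-j}$. Either $1/|\xi|\le2^{j+u}$ or $r_i\le2^{j+u}$.

Convolve $\mu$ with the uniform density on a box of the shape of a $\rho$-cell. The result has mass at most one and density at most $4^n4^{-|\rho|}\max_Q\mu(Q)$, where $Q$ runs over $\rho$-cells. Plancherel's theorem then gives
$$\int_{|\xi_i|\le2^{-\rho_i}\ \forall i}|\hat\mu|^2\le C'^n4^{-|\rho|}\max_Q\mu(Q), \tag{20}$$
and likewise for $\nu$. For $\rho\ge\sigma$, the product of the two maxima is at most $2^{3|\rho|-a_0-b_0}$.

Combine (19), (20) and the Cauchy–Schwarz inequality. The powers of $2^{|\rho|}$ cancel, since $\frac12-2+\frac32=0$, and we obtain
$$\iint\prod_iK_i(y_i-x_i)\,d\mu(x)\,d\nu(y)\le2^{|\sigma|+(\Xi-a_0-b_0)/2+\mathrm{err}}. \tag{21}$$

By the definition of $\iota$, the probability of $\{X\in\mathcal A,\ S\in\mathcal B,\ \iota(\sigma)\le t\}$ is at most $2^t$ times the left side of (21). Take a union bound over $\sigma$ and all certificates, and use (17). With probability $1-O(q^{-2})$,
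$$2\big(\iota(\sigma)+|\sigma|\big)\ge\Phi-\Xi-\mathrm{err}\qquad\text{for all }\sigma\in\mathcal R. \tag{22}$$

**Step 4: Choice of scale.** Let $\sigma$ minimize $\iota(\sigma)+|\sigma|$, and let $\rho$ attain $\Phi$. Then
$$\Phi=h(\rho)+2|\rho|+\iota(\rho)+|\rho|\ge h(\rho)+2|\rho|+\iota(\sigma)+|\sigma|.$$
Whenever (22) holds, it follows that
$$h(\rho)+2|\rho|\le\iota(\sigma)+|\sigma|+\Xi+\mathrm{err}\le\iota(\rho^0)+\sum_i\log(r_i\tau_i)+\mathrm{err}.$$

Now describe $\lfloor\alpha X+\beta S\rfloor$ by a prefix code. One bit states whether (22) holds. If it fails, give the value directly in $O(n\ell)$ bits. If it holds, give $\rho$ in $O_q(n)$ bits, the pair of $\rho$-cells in at most $h(\rho)+1$ bits, and the value in a further $2|\rho|+O(n)$ bits.

The expected length bounds the entropy. The negative part of an information density has mean less than one, so $\mathrm E[\iota(\rho^0)^+]\le\mathsf I(X;S)+1$. The lemma follows. ∎

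## Appendix B: Proof of Lemma 2

Rounding $X$ and $V$ preserves (4), up to constants, and changes each information quantity by $O(n)$. So assume they are integer valued, with $|\|V_i\|^2-r_i^2|\le cL$.

Put $\bar X=\lfloor X/\sqrt L\rfloor$, and condition on $\lfloor-\log P_{\bar X}(\bar X)\rfloor$. This function of $X$ has mean $O(n\ell)$, hence entropy $O(\log(n\ell))$. Conditioning on it does not increase $I=I(X;X+V)$ on average. We may therefore assume that every value of $\bar X$ has probability at most $2^{1-H(\bar X)}$.

Let $X^1,\dots,X^d$ be independent copies of $X$, and let $Y=V+\sum_jX^j$. Independence gives $I(X^1,\dots,X^d;Y)\le dI$. The event that $Y-\sum_jX^j$ lies in the support of $V$ is certain. By data processing for relative entropy, it has probability at least $2^{-dI}$ when $Y$ is instead drawn independently of the $X^j$.

Apply the Cauchy–Schwarz inequality once in each $X^j$, as for Gowers' box norms. For independent $Y$ and copies $X^{j,0},X^{j,1}$, all $2^d$ sequences
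$$Y-\sum_jX^{j,\epsilon_j},\qquad\epsilon\in\{0,1\}^d,$$
then lie in the support of $V$ with probability at least $2^{-d2^dI}$.

On this event, put $\Delta^j=X^{j,1}-X^{j,0}$. Taking a second difference of the squared norm gives $|\langle\Delta^j_i,\Delta^{j'}_i\rangle|\le2cL$ for $j\ne j'$. Call $\Delta^j_i$ *long* if $\|\Delta^j_i\|^2>2McL$. At each time at most $M$ differences are long, because $M+1$ of them would have a strictly diagonally dominant Gram matrix. Hence some $\Delta^j$ is long at no more than $Mn/d$ times.

Given $X^{j,0}$, this leaves at most $2^{O(n)}L^{M^2n/d}$ values for $\bar X^{j,1}$. A union bound over $j$ gives
$$2^{-d2^dI}\le d\,2^{O(n)}L^{M^2n/d}\,2^{1-H(\bar X)}.$$
Taking logarithms proves the lemma. ∎
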